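# Eigenvalues of the kurtosis matrix and the cluster directions it can miss

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a mixture of $k$ normal distributions in $\mathbb R^p$ with a common covariance matrix, the eigenvectors of the kurtosis matrix with eigenvalues different from $p+2$ lie in Fisher's subspace, but need not span it. For affinely independent means we find all possible numbers of eigenvalues above and below $p+2$. Every eigenvalue can equal $p+2$ with two or three groups, but never with four or more. In the latter case we give an explicit eigenvalue gap, valid for all proportions, whose constant is optimal for $k\ge6$. For $k\ge3$ we also find the proportions that guarantee recovery of the whole subspace for all means and covariance matrices. They form an explicit region for three groups and a single point for four, and there are none for five or more.

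*AMS subject classifications:* 62H30, 62H12

*Keywords:* Cluster analysis; Fisher subspace; Invariant coordinate selection; Kurtosis matrix; Normal mixtures

## 1. Introduction

Fisher's subspace carries all the cluster structure of a normal mixture with a common covariance matrix. Peña, Prieto and Viladomat [8] proposed to estimate it, without labels, from the kurtosis matrix $K$ of Cardoso [3] and Móri et al. [5]. They showed that $K$ has eigenvalue $p+2$ on the orthogonal complement of this subspace, in standardized coordinates. Tyler et al. [10] proved an analogous result for any pair of affine equivariant scatter matrices. Methods for choosing directions, and their number, rely on these facts [1,6].

These results allow $p+2$ to be an eigenvalue *inside* Fisher's subspace as well, and the corresponding direction is then taken for noise. For two groups this is well understood [7–10]. When one proportion is $(3-\sqrt3)/6\approx0.2113$ we have $K=(p+2)I$, as for a single normal population, however distant the groups are. We call such a mixture *invisible*. It is natural to expect that more groups give more ways of being invisible. In this paper we ask how much of Fisher's subspace can be lost with $k$ groups.

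The closest work is by Becquart et al. [2]. They treat three collinear normal groups, and mixtures of point masses. For affinely independent point masses they prove that the eigenvalues depend only on the proportions, and they study this dependence numerically. They conjecture that with three such masses some eigenvalue always differs from the normal value. With variability within the groups, the eigenvalues also depend on the configuration of the means, and their evidence for this case is numerical.

We solve the problem for normal groups with a common covariance matrix and affinely independent means. The only restriction on the numbers of informative eigenvalues is that either one lies below $p+2$, or at least $k-3$ lie above it. Thus invisibility stops at four groups, although all directions but one can still be lost. We make this quantitative, describe all invisible mixtures of three groups, and characterize the proportions for which no direction is ever lost. The conjecture in [2] turns out to be true for point masses, but its analogue for normal groups is false, even when the groups are arbitrarily far apart.

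Section 2 sets up the model and Section 3 contains the main results. Section 4 gives examples and the comparison with [2], and Section 5 some closing remarks. Proofs are in the appendices.

## 2. The kurtosis matrix of a normal mixture

Let
$$X\sim\sum_{i=1}^k\pi_iN_p(\mu_i,V),\qquad 0<\pi_1\le\dots\le\pi_k,\qquad p\ge k-1\ge1,\tag{1}$$
with $V$ positive definite. Let $\mu$ and $\Sigma$ be the mean and covariance matrix of $X$, and put
$$Z=\Sigma^{-1/2}(X-\mu),\qquad K=E(Z^TZ\,ZZ^T),\qquad \delta_i=\Sigma^{-1/2}(\mu_i-\mu),\qquad\Gamma=\sum_i\pi_i\delta_i\delta_i^T .$$
The span $\Delta$ of the $\delta_i$ is Fisher's subspace in standardized coordinates [8]. Its dimension $q$ equals $k-1$ exactly when the means are affinely independent.

Let $\rho\in(0,1)$ be the smallest eigenvalue of $\Gamma$ on $\Delta$. It is the smallest proportion of variance explained by the groups along a direction of $\Delta$, which is the separation measure used in [8, Section 4].

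The expression for $K$ in [8] can be written as (see Appendix A)
$$K_0:=K-(p+2)I=\sum_i\pi_i(\delta_i^T\delta_i-\operatorname{tr}\Gamma)\,\delta_i\delta_i^T-2\Gamma^2.\tag{2}$$
Let $n_+$ and $n_-$ be the numbers of positive and negative eigenvalues of $K_0$. Since $K_0$ vanishes on $\Delta^\perp$, the informative eigenvectors span a subspace of $\Delta$ of dimension $n_++n_-$.

## 3. The eigenvalues of the kurtosis matrix and the cluster structure

### 3.1. Number of informative eigenvalues

**Theorem 1.** *A pair $(n_+,n_-)$ of nonnegative integers occurs for some mixture (1) with affinely independent means if and only if $n_++n_-\le k-1$ and*
$$n_-\ge1\qquad\text{or}\qquad n_+\ge k-3.\tag{3}$$
*Every admissible pair with $n_-\ge1$ occurs for every value of $\rho\in(0,1)$.*

The proof is in Appendix B. The two sides of the spectrum behave differently. A single eigenvalue below $p+2$ can be all that $K$ shows of many well-separated groups. If no eigenvalue is below $p+2$, at most two directions are lost.

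**Corollary 1.** *The least number of groups in an invisible mixture (1) with a $q$-dimensional Fisher subspace is $q+1$ for $q=1,2$, and $q+2$ for $q\ge3$.*

Indeed, at least $q+1$ groups are needed, and (3) admits $(0,0)$ only for $k\le3$. For $k=q+2$, place one group of proportion $2/(q+2)$ at the origin. Place the others, with equal proportions, at the vertices of a centred regular simplex with $\delta_i^T\delta_i=(q+2)\rho$. Then $\Gamma=\rho\Pi$, where $\Pi$ is the projection onto $\Delta$, and (2) vanishes. For $q=1$ this is the three-point Gauss–Hermite rule. The example shows that Theorem 1 needs affine independence.

### 3.2. Size of the eigenvalues and consistency

**Theorem 2.** *Suppose that the means in (1) are affinely independent, and let $\lambda_1\le\dots\le\lambda_{k-1}$ be the eigenvalues of $K_0$ on $\Delta$.*

*(a) Either $\lambda_1\le-2\rho^2$, or $\pi_k>1/2$ and $\lambda_j>(j-3)\rho^2$ for all $3\le j\le k-1$.*

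*(b) If $k\ge4$, the spectral norm satisfies*
$$\|K-(p+2)I\|\ge c_k\rho^2,\qquad c_4=1,\quad c_5=\tfrac32,\quad c_k=2\ \ (k\ge6).$$
*For $k\ge6$, equality is attained for every $\rho\in(0,1)$.*

The proof is also in Appendix B. The constant does not deteriorate with the dimension, the number of groups or the imbalance of the proportions.

In the two-group simulations of [8, Section 3.2], the selected eigenvector is the one whose eigenvalue is farthest from $p+2$. That rule fails at $0.2113$. With four or more groups it has no such exception.

**Corollary 2.** *Under the conditions of Theorem 2(b), let $K_n$ be the sample kurtosis matrix and $\varepsilon_n=\|K_n-K\|$. Let $u_n$ be a unit eigenvector of $K_n$ whose eigenvalue is farthest from $p+2$. Whenever $\varepsilon_n<c_k\rho^2$,*
$$\operatorname{dist}(u_n,\Delta)\le\frac{\varepsilon_n}{c_k\rho^2-\varepsilon_n}.$$
*In particular, $\operatorname{dist}(u_n,\Delta)\to0$ almost surely.*

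To see this, write the eigenvalue as $p+2+t_n$. Then $|t_n|\ge c_k\rho^2-\varepsilon_n$ and $\|K_0u_n-t_nu_n\|\le\varepsilon_n$. Projecting onto $\Delta^\perp$ gives the bound, and $\varepsilon_n\to0$ by the strong law.

### 3.3. Proportions that guarantee the whole subspace

For two groups, recovery is decided by whether $1-6\pi_1\pi_2$ vanishes. For three groups the relevant polynomial is
$$\psi(\pi)=1-6(\pi_1\pi_2+\pi_1\pi_3+\pi_2\pi_3)+28\,\pi_1\pi_2\pi_3 .$$

**Theorem 3.** *Fix $k\ge3$ and the proportions in (1). The following are equivalent.*

*(i) $n_++n_-=k-1$ for all affinely independent means and all $V$.*

*(ii) $n_-=q$ for all means, in any position, and all $V$.*

*(iii) $\sum_if_i^2\le4\sum_i\pi_if_i^2$ whenever $\sum_i\pi_if_i=0$.*

*(iv) Either $k=3$, $\pi_3\le1/2$ and $\psi(\pi)\ge0$, or $k=4$ and the proportions are equal.*

The proof is in Appendix C. For three groups, (iii) shows that $\pi_1\ge1/4$ is sufficient. Taking $f=(1/\pi_1-1,-1,-1)$ shows that $\pi_1\ge1/(3+\sqrt2)\approx0.2265$ is necessary. With five or more groups, every vector of proportions loses a direction for some affinely independent means. This contrasts with two groups, where all proportions but one are safe.

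### 3.4. Elliptical groups

Replace the normal components by translates of one elliptical distribution with covariance matrix $V$ and finite fourth moments. Let $3(1+\kappa)$ be the kurtosis of its marginals. The eigenvalue of $K$ on $\Delta^\perp$ becomes $\alpha=p+2+\kappa(p+2-\operatorname{tr}\Gamma)$, and we count $n_\pm$ relative to $\alpha$.

**Proposition 1.** *If $0\le\kappa\le1$ and the means are affinely independent, then (3) holds. If $\kappa<0$, then for every $k$ there is a mixture with equal proportions and affinely independent means for which $K=\alpha I$.*

The proof is in Appendix D. The first case includes Student distributions with at least six degrees of freedom. The second shows that the normal distribution is a boundary case: the conclusion fails under any negative excess kurtosis.

## 4. Examples

### 4.1. Invisible mixtures of three groups

**Proposition 2.** *For $k=3$, there is an invisible mixture (1) with noncollinear means and proportions $\pi$ if and only if $\pi_2<1/4$ and $\psi(\pi)=0$.*

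Appendix B proves this and shows that the standardized triangle of means is then unique up to scale and orthogonal transformations.

As an example, let $\pi_1=\pi_2=a=(4-\sqrt2)/14\approx0.1847$ and $V=I$. Take $\mu_1=(t,s,0,\dots)$, $\mu_2=(-t,s,0,\dots)$ and $\mu_3=0$. The nonzero eigenvalues of $\Gamma$ are
$$\gamma_1=\frac{2at^2}{1+2at^2},\qquad\gamma_2=\frac{2a(1-2a)s^2}{1+2a(1-2a)s^2}.$$
By (2), the mixture is invisible when $\gamma_2=(\sqrt2-1)\gamma_1$. This equation has a solution $s>0$ for every $t>0$. All three Mahalanobis distances between the groups are at least $t$, so they can be arbitrarily large.

### 4.2. Sharpness of the bounds

Let $\Gamma=\rho\Pi$, with affinely independent means. Give one group proportion $w$, and let the others have equal proportions. With $x=w/(1-w)$, formula (7) below shows that $K_0/\rho^2$ has two eigenvalues on $\Delta$. They are $(k-1)x-3$, with multiplicity $k-2$, and $(k-1)x+1/x-k-2$.

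**Table 1.** Eigenvalues of $K_0/\rho^2$ on Fisher's subspace.

| $k$ | $w$ | Multiplicity $k-2$ | Multiplicity 1 |
|---|---|---|---|
| any | $1/k$ | $-2$ | $-2$ |
| any | $3/(k+2)$ | $0$ | $-2(k-1)/3$ |
| any | $1/2$ | $k-4$ | $-2$ |
| 4 | $29/50$ | $8/7$ | $-1.133$ |
| 5 | $8/15$ | $11/7$ | $-1.554$ |

The first row gives equality in Theorem 2(b) for $k\ge6$. The second loses all directions but one. Letting $w$ decrease to $1/2$ shows that the bound for $\lambda_{k-1}$ in Theorem 2(a) is sharp. The last two rows show that $c_4$ and $c_5$ cannot be raised above $8/7$ and $11/7$.

### 4.3. Comparison with Becquart et al. [2]

The point-mass model of [2] has $p=k-1$, $V=0$ and $\Gamma=I$. The formulas of Appendix A remain valid for it.

More generally, let $\Gamma=\rho\Pi$ with affinely independent means, and suppose that $a$ groups have proportion below $1/(k+2)$. Formula (7) and Lemma 1 give $n_+\in\{a-1,a\}$. This answers, for these configurations, the question in [2, Section 2.4] about a threshold for the proportions.

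The same lemma gives $n_++n_-\ge1$ for $k\ge3$. If some proportion equals $1/(k+2)$ then $n_-\ge1$, and otherwise $n_++n_-\ge k-2$. This proves the conjecture in [2, Section 4.1].

Point masses can nevertheless mislead about normal groups. Section 4.1 shows that the conjecture does not carry over. Also, the proportions $(0.22,0.39,0.39)$ give $n_-=2$ for point masses, but by Theorem 3 they lose a direction for some noncollinear normal groups.

## 5. Discussion

For four or more normal groups with a common covariance matrix and affinely independent means, the kurtosis matrix always supplies a discriminant direction. The number of directions it supplies can, however, be far below $k-1$. Estimates of the number of informative eigenvalues, such as those in [6], should therefore be read as lower bounds for the dimension of Fisher's subspace.

We have not determined the best constants for $k=4,5$. Elliptical groups with $\kappa>1$ and groups with different covariance matrices are not covered.

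## Appendix A. Reduction to the space of labels

In distribution, $Z=\delta_\xi+(I-\Gamma)^{1/2}Y$, where $\xi$ is the label and $Y$ is an independent standard normal vector. The entries of $K_0$ are $\sum_c\operatorname{cum}(Z_a,Z_b,Z_c,Z_c)$. Cumulants add and the normal term contributes nothing, which gives (2).

For $r\in\mathbb R^k$ write $E(r)=\sum\pi_ir_i$. Products and quotients of such vectors are taken entrywise. Let $H=\{f:E(f)=0\}$, with inner product $\langle f,g\rangle=E(fg)$, and let $f\otimes g$ denote the operator $z\mapsto\langle g,z\rangle f$.

Let $y_i\in H$ have entry $1/\pi_i-1$ in position $i$ and $-1$ elsewhere, so that $\langle y_i,f\rangle=f_i$. Define $C_r=\sum\pi_ir_i\,y_i\otimes y_i$. Then $C_1=I$ and
$$\langle f,C_rf\rangle=E(rf^2),\qquad\langle y_i,C_ry_i\rangle=r_i(1/\pi_i-2)+E(r).\tag{4}$$
For a symmetric operator $D$ on $H$, put
$$G_i=\langle y_i,Dy_i\rangle,\qquad\tau=\operatorname{tr}D=E(G),\qquad h=G-\tau\in H,\qquad M(D)=C_h-2D .$$
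The map $M$ is linear, and
$$\operatorname{tr}(C_rD)=E(rG).\tag{5}$$
In fact $M$ is the fourth cumulant of the label acting on matrices, in the manner of [4].

Define $T:H\to\mathbb R^p$ by $Tf=\sum\pi_if_i\delta_i$, and take $D=T^*T$. Then $Ty_i=\delta_i$, $TT^*=\Gamma$ and $G_i=\delta_i^T\delta_i$, so (2) becomes
$$K_0=T\,M(D)\,T^*.\tag{6}$$
If the means are affinely independent, $T$ is injective, $D\succeq\rho I$, and $(n_+,n_-)$ is the signature of $M(D)$.

Conversely, every $D$ with $0\prec D\prec I$ arises in this way. Take an isometry $U:H\to\mathbb R^p$ and set $\mu_i=UD^{1/2}y_i$ and $V=I-UDU^*$. Since scaling $D$ preserves the signature, we may work with arbitrary $D\succ0$.

Two formulas follow from (4). Since $\langle y_i,y_i\rangle=1/\pi_i-1$,
$$M(I)=C_{1/\pi}-(k+2)I.\tag{7}$$
If $r_i=g_i(1/\pi_i-4)$, then $D=C_g$ has $G=r+2g+E(g)$. Hence
$$M(C_g)=C_r-\{E(r)+2E(g)\}I.\tag{8}$$

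We also use the standard rule for restricting a quadratic form to a hyperplane.

**Lemma 1.** *Let $r$ have $a$ positive and $b$ negative entries. If $a+b<k$, then $C_r$ has signature $(a,b)$. Otherwise its signature is $(a-1,b)$, $(a,b-1)$ or $(a-1,b-1)$, according as $E(1/r)$ is positive, negative or zero.*

*Proof.* If $r_l=0$, use $(f_i)_{i\ne l}$ as coordinates on $H$. Otherwise, $H$ is the orthogonal complement of $1/r$ for the nondegenerate form $E(rf^2)$ on $\mathbb R^k$, and this form takes the value $E(1/r)$ at $1/r$. □

## Appendix B. Proofs of Theorems 1 and 2 and Proposition 2

The lower bounds all come from the next lemma. Its idea is to test $D$ against the reciprocals of the centred squared lengths of the standardized means.

**Lemma 2.** *Let $D\succ0$ and $\lambda\ge0$, and suppose that $C_h-\lambda I\succ0$. If*
$$\langle f,(C_h-\lambda I)f\rangle\le\theta\langle f,Df\rangle$$
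*for all $f$ in a subspace $F$ of dimension $j\ge2$, then $\theta>j-1$.*

*Proof.* Put $g=h-\lambda$, so that $C_g\succ0$ and $E(g)=-\lambda$. By (4), $g_i(1/\pi_i-2)>\lambda\ge0$, so no $g_i$ is zero.

Let $\sigma=-E(1/g)$ and $v=1/g+\sigma\in H$. We have $v\ne0$, since otherwise $g$ would be the constant $-\lambda$, contradicting $C_g\succ0$. Thus
$$0<E(gv^2)=\sigma-\lambda\sigma^2,$$
and so $\sigma>0$. As $G=g+\lambda+\tau$, (5) gives
$$\operatorname{tr}(C_{1/g}D)=1-(\lambda+\tau)\sigma<1.\tag{9}$$

The space $\{f\in F:E(gf)=0\}$ has dimension at least $j-1$. Choose in it vectors $f^{(1)},\dots,f^{(j-1)}$ that are orthonormal for the inner product defined by $C_g$. We claim that
$$\sum_lf^{(l)}\otimes f^{(l)}\preceq C_{1/g}.\tag{10}$$
Given $f\in H$, write $f/g=z+t$ with $z\in H$ and $t$ constant. The condition $E(f)=0$ gives $E(gz)=t\lambda$. Therefore
$$\langle f,C_{1/g}f\rangle=E\{g(z+t)^2\}=\langle z,C_gz\rangle+t^2\lambda,\qquad\langle f,f^{(l)}\rangle=\langle z,C_gf^{(l)}\rangle .$$
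Bessel's inequality now yields (10).

The hypothesis on $F$ gives $\theta>0$ and $\langle f^{(l)},Df^{(l)}\rangle\ge1/\theta$ for each $l$. Taking the trace of (10) against $D$ and using (9), we get $(j-1)/\theta<1$. □

**Proof of Theorem 2.** The map $u\mapsto f=T^*u$ is a bijection from $\Delta$ to $H$, and
$$u^TK_0u=\langle f,C_hf\rangle-2\langle f,Df\rangle,\qquad\|f\|^2\ge\rho\|u\|^2,\qquad\langle f,Df\rangle=u^T\Gamma^2u\ge\rho^2\|u\|^2.\tag{11}$$

(a) If $C_h$ is not positive definite, (11) gives $\lambda_1\le-2\rho^2$.

Suppose that $C_h\succ0$. By (4), $h_i(1/\pi_i-2)>0$ for all $i$. Some $h_i$ is nonpositive because $E(h)=0$, so $\pi_k>1/2$.

Assume that $\lambda_j\le(j-3)\rho^2$ for some $j\ge3$. Let $F$ be the image under $T^*$ of the span of the first $j$ eigenvectors. By (11), $\langle f,C_hf\rangle\le(j-1)\langle f,Df\rangle$ on $F$. This contradicts Lemma 2 with $\lambda=0$.

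(b) Note that $c=c_k=\min\{2,(k-2)/2\}$ lies in $[1,2]$. If $\|K_0\|<c\rho^2$, then (11) gives $\|M(D)\|<c\rho$. Take $\lambda=(2-c)\rho\ge0$. Since $D\succeq\rho I$,
$$0\prec M(D)+2D-\lambda I\preceq2D+(2c-2)\rho I\preceq2cD .$$
The operator $M(D)+2D-\lambda I$ equals $C_h-\lambda I$. Lemma 2 with $F=H$ gives $2c>k-2$, a contradiction.

For equal proportions and $D=\rho I$, (6) and (7) give $K_0=-2\rho^2\Pi$. This is the equality case. □

**Proof of Proposition 2.** Suppose that $C_h=2D\succ0$. Evaluating both forms at $y_i$ gives $h_i(1/\pi_i-4)=2\tau>0$. Hence no $\pi_i$ equals $1/4$, and
$$h=2\tau g^*,\qquad D=\tau C_{g^*},\qquad\text{where }g^*_i=\frac{\pi_i}{1-4\pi_i}.$$
This proves the uniqueness stated in Section 4.1. By Lemma 1, at most one entry of $g^*$ is negative, so $\pi_2<1/4$. Also $E(g^*)=0$. Expanding with $\sum\pi_i=1$ gives
$$\sum_{i=1}^3\pi_i^2\prod_{l\ne i}(1-4\pi_l)=\psi(\pi),\tag{12}$$
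so $E(g^*)=0$ is equivalent to $\psi(\pi)=0$.

Conversely, let $\pi_2<1/4$. Then $g^*$ has exactly one negative entry and $E(1/g^*)=-1$. Lemma 1 and (8) give
$$C_{g^*}\succ0,\qquad M(C_{g^*})=-2E(g^*)\,I.\tag{13}$$
The last operator vanishes when $\psi(\pi)=0$. □

**Proof of Theorem 1.** If $k\ge4$ and $n_-=0$, Theorem 2(a) gives $\lambda_3>0$, so $n_+\ge k-3$. For $k\le3$, (3) is automatic. It remains to construct the admissible pairs $(a,b)$.

*Case $b\ge1$.* Give $a$ groups the proportion $1/(k+3)$, and give $k-a-b\ge1$ groups the proportion $1/(k+2)$. Divide the remaining mass equally among the other $b$ groups, each of which then exceeds $1/(k+2)$. With $D=\rho I$, (7) and Lemma 1 give the signature $(a,b)$.

*Case $b=0$, $a=0$.* Here $k\le3$. For $k=2$, (7) vanishes when $\pi_1\pi_2=1/6$. For $k=3$, apply Proposition 2 with $\pi_1=\pi_2=(4-\sqrt2)/14$.

*Case $b=0$, $\max(1,k-3)\le a\le k-1$.* Let $\pi_i=\epsilon$ for $i<k$, and let $m$ be the indicator vector of $\{1,\dots,a\}$. Put
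$$S=\sum_i\frac{\pi_i^2}{1-4\pi_i},\qquad s=-\frac{a\epsilon(1-2\epsilon)}{2S(1-4\epsilon)},\qquad g_i=\frac{(m_i+s)\pi_i}{1-4\pi_i}.$$
The value of $s$ makes $E(m)+2E(g)=0$. Thus (8) gives $M(C_g)=C_m$, which has signature $(a,0)$.

As $\epsilon\to0$ we have $S\to-1/3$, so $s\to0$ through positive values. Moreover,
$$s\,E(1/g)=\sum_i\frac{s(1-4\pi_i)}{m_i+s}\longrightarrow(k-1-a)-3<0 .$$
For small $\epsilon$, $g_k$ is the only negative entry of $g$, and Lemma 1 shows that $C_g\succ0$. □

## Appendix C. Proof of Theorem 3

Write $R=C_{1/\pi}$, so that (iii) reads $R\preceq4I$.

Give the symmetric operators on $H$ the trace inner product, and let $L$ be the map $D\mapsto h$. By (5), $L^*h=C_h$, and by (4), $LL^*=R-2I$. Therefore
$$M=L^*L-2\,\mathrm{Id}.$$
This is an operator form of Pearson's relation between the skewness and kurtosis of a two-point distribution; see [5] for the related multivariate inequality. It shows that $M$ is self-adjoint, and that *(iii) holds if and only if $M$ is negative semidefinite*.

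For $f,g\in H$ and $A=(f\otimes g+g\otimes f)/2$, direct calculation gives
$$\langle f,M(g\otimes g)f\rangle=E(f^2g^2)-E(f^2)E(g^2)-2E(fg)^2=\operatorname{tr}\{A\,M(A)\}.\tag{14}$$

**(iii) ⇔ (iv).** We have $\operatorname{tr}R=\sum1/\pi_i-k\ge k(k-1)$. Equality holds only for equal proportions, when $R=kI$. This settles $k\ge4$.

Let $k=3$. If $\pi_3>1/2$, then $f=(1/\pi_1,-1/\pi_2,0)$ violates (iii), because its Rayleigh quotient is at least $2/(\pi_1+\pi_2)>4$.

If $\pi_3\le1/2$, the Rayleigh quotient of $R$ at $y_3$ is $t+2/t\le3$, where $t=1/\pi_3-1\in[1,2]$. One eigenvalue of $R$ is then below 4, so (iii) is equivalent to $\det(4I-R)\ge0$. Now $\det C_r=\sum_i\pi_i\prod_{l\ne i}r_l$, and (12) gives $\det(4I-R)=\psi(\pi)/(\pi_1\pi_2\pi_3)$.

**(iii) ⇒ (ii).** By (14) and linearity, $M$ sends positive semidefinite operators to negative semidefinite ones. Let $u\in\Delta$ be a unit vector, and put $f=T^*u\ne0$ and $A=f\otimes f$. Since $D=T^*T\succeq A$,
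$$u^TK_0u=\langle f,M(D)f\rangle\le\operatorname{tr}\{A\,M(A)\}\le0 .$$
If the trace were zero, semidefiniteness of $M$ would give $M(A)=0$. But (7) and (iii) give
$$\operatorname{tr}M(A)=\langle f,M(I)f\rangle\le(2-k)\|f\|^2<0 .$$
Hence $K_0$ is negative definite on $\Delta$.

**(ii) ⇒ (i)** is immediate.

**(i) ⇒ (iii).** Under (i), $M(D)$ is nonsingular on the connected cone $D\succ0$, so its signature $(n_+,n_-)$ is constant there. By continuity, for every $D\succeq0$ the operator $M(D)$ has at most $n_+$ positive and at most $n_-$ negative eigenvalues.

For a nonempty set of labels $S$, let $H_S$ consist of the vectors in $H$ supported on $S$. It has dimension $|S|-1$. Suppose that $S$ has total proportion $w<1/2$, and let $e_S$ be its standardized indicator. Then $M(e_S\otimes e_S)$ acts as
$$\frac{1-2w}{w}>0\ \text{ on }H_S,\qquad-\frac{1-2w}{1-w}<0\ \text{ on }H_{S^c},\qquad\frac1{w(1-w)}-6\ \text{ on }e_S.\tag{15}$$
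Taking $S=\{1\}$ shows that $n_-\ge k-2$, and hence $n_+\le1$. We next show that $n_+=0$, by considering four cases.

1. *$\pi_k<1/2$.* Take $D=C_g\succ0$ with $g_i=\pi_i/(1-2\pi_i)$. By (4), $G$ is constant. So $h=0$ and $M(D)=-2D\prec0$.

2. *$\pi_k\ge1/2$ and $k=3$.* If $\pi_2\ge1/4$, then (15) with $S=\{2\}$ is negative definite. If $\pi_2<1/4$, the operator $M(C_{g^*})$ in (13) is a multiple of the identity. The multiple is negative because $n_-\ge1$.

3. *$\pi_k>1/2$ and $k\ge4$.* Formula (15) with $S=\{1,\dots,k-1\}$ gives $n_+\ge k-2\ge2$, so this case cannot occur.

4. *$\pi_k=1/2$ and $k\ge4$.* Let $S=\{1,\dots,k-1\}$, let $P_S$ be the projection onto $H_S$, and let $e=(1,\dots,1,-1)$. Define $z\in H_S$ by $z_i=k-1-1/(2\pi_i)$ for $i<k$. For $t>\|z\|^2$, put
$$D=P_S+z\otimes e+e\otimes z+t\,e\otimes e\succ0 .$$
Then $\tau=k-2+t$, and $G_i=2k-4+t$ for $i<k$. Thus $\langle f,M(D)f\rangle=(k-4)\|f\|^2\ge0$ on $H_S$. This space has dimension at least 2, which contradicts $n_-\ge k-2$. So this case cannot occur either.

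It follows that $M(D)\preceq0$ for all $D\succeq0$.

If $k\ge4$, then (15) with $S=\{1,2\}$ forces $\pi_1+\pi_2\ge1/2$. This means that $k=4$ and the proportions are equal, so (iii) holds.

If $k=3$, then $H$ has dimension 2. A symmetric operator $A$ on it is either semidefinite or of the form $(f\otimes g+g\otimes f)/2$. In both cases $\operatorname{tr}\{A\,M(A)\}\le0$, by (14) in the second. Hence $M$ is negative semidefinite and (iii) holds. □

## Appendix D. Proof of Proposition 1

Now $Y$ is spherical with identity covariance matrix. With $W=I-\Gamma$, its fourth cumulant adds $\kappa\{(\operatorname{tr}W)W+2W^2\}$ to (2). Hence
$$K-\alpha I=T\{C_h-cI-2(1-\kappa)D\}T^*,\qquad c=\kappa(p+4-\tau).\tag{16}$$

The case $\kappa=0$ is Theorem 1. Let $0<\kappa\le1$, so that $c>0$, and suppose that $n_-=0$. The operator in braces is then positive semidefinite; call its kernel $F$.

Take $\lambda=c-\epsilon$ with $0<\epsilon<\min(c,2\kappa\rho)$. Then $C_h-\lambda I\succeq\epsilon I$. For $f\in F$,
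$$\langle f,(C_h-\lambda I)f\rangle=2(1-\kappa)\langle f,Df\rangle+\epsilon\|f\|^2\le2\langle f,Df\rangle .$$
Lemma 2 gives $\dim F\le2$, so $n_+\ge k-3$.

Let $\kappa<0$. Take equal proportions and $D=\rho I$, so that $h=0$ and $\tau=(k-1)\rho$. Then (16) vanishes for
$$\rho=\frac{-\kappa(p+4)}{2-\kappa(k+1)}>0 .$$
The inequality $E(Y^TY)^2\ge p^2$ gives $\kappa\ge-2/(p+2)$. Hence $-\kappa(p+3-k)<2$, which is the condition $\rho<1$. □
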